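# Asymptotically Efficient Hybrid Stochastic Gradient Algorithms for Analytic and Semialgebraic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under average smoothness and $\sigma^2$-bounded variance, finding an $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-3})$ stochastic gradients in the worst case. We prove that every fixed analytic or semialgebraic problem with bounded sublevel sets costs asymptotically at most $\sigma^2\varepsilon^{-2}$, with leading constant one. This is the cost of estimating a single gradient. No convexity or nondegeneracy is assumed.

The main algorithm is a single-loop hybrid SARAH-SGD method whose schedule uses no problem parameter. Its iterates converge almost surely, and its stationarity residual is asymptotically no larger than the error of a sample mean. At every isolated stationary point, however degenerate, the residual obeys a central limit theorem. These results allow nonconvex regularizers and constraints. For smooth problems the limit law meets the Hájek–Le Cam lower bound. A normalized variant has a non-asymptotic bound that is optimal in the worst case and equals $\varepsilon^{-2-o(1)}$ on every coercive $C^\infty$ problem.

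## 1 Introduction

This paper concerns the stochastic optimization problem

$$\min_{x\in\mathbb R^p}\big\{F(x):=f(x)+\psi(x)\big\},\qquad f(x):=\mathbb E_\xi[f(x;\xi)].\tag{1}$$

The function $f$ is continuously differentiable and is accessed through unbiased gradients $\nabla f(x;\xi)$. The known function $\psi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is accessed through its proximal map. Both may be nonconvex. The basic case is $\psi=0$.

**Our goals and assumptions:** Averaging $\sigma^2\varepsilon^{-2}$ samples estimates the gradient at a given point to accuracy $\varepsilon$. We ask how much more it costs to find a point where the gradient is that small.

Two answers are known. In the worst case the cost grows by a factor of order $\varepsilon^{-1}$ [1], but the hard instance changes with $\varepsilon$. Near a minimizer with a positive definite Hessian there is asymptotically no extra cost [19], but redundant parameters and flat directions make the Hessian singular. We show that the second answer holds without any condition on the Hessian.

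**Assumption 1.1.** The function $\psi$ is bounded below and continuous on its domain, which is nonempty and closed. Let $\mathcal X$ be the closed convex hull of this domain.

- (a) (**Coercivity**) The sublevel sets of $F$ are bounded. Hence $F^\star:=\inf F>-\infty$.
- (b) (**Average smoothness**) $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y\in\mathcal X$.
- (c) (**Bounded variance**) $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\mathcal X$.

**Assumption 1.2** (**Tameness**)**.** The graph of $F$ is subanalytic.

Assumption 1.2 holds whenever $f$ is real analytic or semialgebraic and $\psi$ is semialgebraic. It permits saddle points, singular Hessians, continua of minimizers, and sparsity or rank constraints.

**Our key idea:** We use the hybrid estimator of Tran-Dinh, Pham, Phan and Nguyen [21]. With suitable weights, its error is a sample mean of the noise plus a martingale driven by the steps. Take step-sizes slightly below $t^{-1/2}$. Then two things happen.

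- The martingale is negligible, provided the residuals are of order about $t^{-1/2}$.
- In $m$ steps the method follows a gradient flow for a time $\tau\approx\sqrt m$. By the Łojasiewicz inequality, the typical speed of that flow is then polynomially smaller than $1/\tau$, whatever the exponent. So the residuals fall to the noise level, provided the estimator is accurate.

Each statement assumes the other. A weighted energy estimate along each trajectory proves both at once.

The estimator of [21] has separate samples for its SARAH part and its unbiased part. We let only the unbiased batch grow. The gradient differences then take a vanishing share of the work, which gives the constant one.

**Related work:** SPIDER [11], the hybrid method [21] and STORM [6] build on the SARAH estimator [18] and reach order $\varepsilon^{-3}$ (up to logarithms in [6]). This order is optimal in the worst case [1].

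The efficiency theorems that we know for nonconvex or constrained problems assume nondegeneracy. Polyak and Juditsky [19] need a positive definite Hessian. Dereich and Kassing [8] allow a manifold of minimizers with a definite Hessian in the normal directions. Duchi and Ruan [10] and Davis, Drusvyatskiy and Jiang [7] treat constraints under strict complementarity and second-order sufficiency, or their abstract analogues.

The closest algorithm is ROOT-SGD [16]. We take from it the one-over-$t$ weights and the resulting martingale form of the error. Its efficiency theory assumes strong convexity, and it evaluates two gradients per sample.

Under Łojasiewicz conditions with exponent $\theta$, Tadić [20] proved convergence and rates for SGD. The closest rate is that of PAGER [12], which reaches an objective gap $O(m^{-1/(2\theta)})$ with $m$ samples. It assumes a global inequality, so every stationary point is a global minimizer, and its schedule depends on $\theta$. Recent papers treat STORM under the Polyak–Łojasiewicz condition [14] and the convergence of stochastic proximal iterates under the Kurdyka–Łojasiewicz property [2, 26].

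Our one-step inequality for nonconvex $\psi$ is of the type used in [24]. The length functional in Subsection 3.3 truncates the talweg integral of [5], and normalized steps appear in [11].

**Our contribution:** We prove the following.

- (a) One tuning-free algorithm converges almost surely on every problem satisfying Assumptions 1.1 and 1.2. After $\mathcal T$ gradient evaluations, its squared residual is asymptotically at most $\sigma^2/\mathcal T$ (Theorems 3.1 and 3.2).
- (b) We identify the limit law of the residual at every isolated stationary point. For $\psi=0$ we also identify it on an open dense part of the stationary set, and we show that it is locally minimax at isolated points (Theorem 3.2 and Proposition 3.1).
- (c) We give a non-asymptotic bound in which the ratio $(f(x_1)-\inf f)/\varepsilon$ is replaced by a length (Theorem 3.3). With (a), it gives the constant one for the usual criterion $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ (Corollary 3.1).

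The results have limits. The sharp constants are asymptotic, and we do not bound how soon they take effect. The limit laws concern an iterate drawn from a vanishing final fraction of the run. The limit point is stationary but need not be a minimizer.

**Paper organization:** Section 2 studies the estimator. Section 3 presents the algorithms and the main theorems. Section 4 gives examples, including one on which averaged SGD is polynomially slower. The main proofs are in the appendices.

**Notation:** We write $\partial F$ for the limiting subdifferential and $S:=\{x:0\in\partial F(x)\}$ for the stationary set. The graph of $\partial F$ is closed, because $F$ is continuous on its closed domain. The residual at $x$ is $\operatorname{dist}(0,\partial F(x))$. The noise is $\delta(x;\xi):=\nabla f(x;\xi)-\nabla f(x)$, and $\Sigma(x)$ is its covariance, so $\operatorname{tr}\Sigma(x)\le\sigma^2$. We set $\ell_t:=1+\ln t$. The symbols $o_P$ and $O_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in distribution.

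## 2 Hybrid estimators with increasing weights

At iteration $t\ge1$, draw independent samples $\xi_t,\zeta_{t,1},\dots,\zeta_{t,b_t}$, and let $u_t:=b_t^{-1}\sum_j\nabla f(x_t;\zeta_{t,j})$. The hybrid estimator of [21] is $v_1:=u_1$ and

$$v_t:=\beta_{t-1}\big(v_{t-1}+\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)\big)+(1-\beta_{t-1})u_t,\qquad t\ge2.\tag{2}$$

Let $\mathcal F_t$ be generated by the samples of the first $t$ iterations. In this section, $x_t\in\mathcal X$ is any square-integrable, $\mathcal F_{t-1}$-measurable point. Put

$$e_t:=v_t-\nabla f(x_t),\qquad N_t:=b_1+\dots+b_t,\qquad V_t:=L^2\sum_{s<t}N_s^2\|x_{s+1}-x_s\|^2.$$

The first lemma separates the statistical error from the error caused by moving.

**Lemma 2.1.** *If $\beta_{t-1}=N_{t-1}/N_t$, then $N_te_t=A_t+B_t$, where*

$$A_t:=\sum_{s=1}^t\sum_{j=1}^{b_s}\delta(x_s;\zeta_{s,j}),\qquad B_t:=\sum_{s=2}^tN_{s-1}\big(\delta(x_s;\xi_s)-\delta(x_{s-1};\xi_s)\big).\tag{3}$$

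*Both sequences are martingales, and*

$$\mathbb E\big[\|A_t-A_{t-1}\|^2\mid\mathcal F_{t-1}\big]\le\sigma^2b_t,\qquad \mathbb E\big[\|B_t-B_{t-1}\|^2\mid\mathcal F_{t-1}\big]\le V_t-V_{t-1}.\tag{4}$$

The Łojasiewicz constants depend on the random limit of the algorithm, so we also need bounds along each trajectory.

**Lemma 2.2.** *Almost surely,*

$$\|A_t\|^2=O\big(N_t\ln^2(3+N_t)\big),\qquad \|B_t\|^2=O\big((3+V_t)\ln^2(3+V_t)\big).\tag{5}$$

*If $b_t$ is nondecreasing and $\omega_t\ge0$ is nonincreasing, then for every $m\le\infty$,*

$$\sum_{t\le m}\omega_t\frac{V_t}{N_t^2}\le L^2\sum_{t\le m}\omega_t\,t\,\|x_{t+1}-x_t\|^2.\tag{6}$$

## 3 Efficient hybrid SARAH-SGD algorithms

### 3.1 The algorithm

Fix any $\eta>0$ and set

$$b_t:=\lceil\ell_t\rceil,\qquad \beta_{t-1}:=\frac{N_{t-1}}{N_t},\qquad \eta_t:=\frac{\eta}{\sqrt t\,\ell_t^2}.\tag{7}$$

Let $W_m$ consist of the last $k_m:=\lceil m/\ell_m\rceil$ indices in $\{1,\dots,m\}$, and let $H_m:=\sum_{t\in W_m}\eta_t$.

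> **Algorithm 1** (Hybrid SGD with increasing weights)
>
> 1. **Initialization:** Choose $x_1\in\operatorname{dom}\psi$.
> 2. **For** $t=1,\dots,m$, compute $v_t$ from (2) and (7), and take a measurable selection
> $$x_{t+1}\in\arg\min_x\Big\{\psi(x)+\langle v_t,x-x_t\rangle+\tfrac1{2\eta_t}\|x-x_t\|^2\Big\}.$$
> 3. Draw $\tau_m\in W_m$ independently, with $\mathbb P(\tau_m=t)=\eta_t/H_m$. **Return** $\widetilde x_m:=x_{\tau_m+1}$.

For $\psi=0$ the update is $x_{t+1}=x_t-\eta_tv_t$. The iterates do not depend on $m$. Since $N_m\sim m\ln m$, the number of gradient evaluations is

$$\mathcal T_m=N_m+2(m-1)=(1+o(1))N_m.$$

Define

$$G_t:=\frac{x_t-x_{t+1}}{\eta_t},\qquad g_t:=G_t-v_t+\nabla f(x_{t+1}),\qquad \widetilde g_m:=g_{\tau_m}.\tag{8}$$

The optimality condition in Step 2 gives $g_t\in\partial F(x_{t+1})$. If $\psi=0$, then $\widetilde g_m=\nabla f(\widetilde x_m)$.

### 3.2 Convergence analysis

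Call $\bar x\in S$ **regular** in either of the following cases.

- It is isolated in $S$. We then set $\Pi(\bar x):=I$.
- We have $\psi=0$, the set $S$ is a $C^1$ manifold near $\bar x$, and the orthogonal projection $\Pi(\bar x)$ onto its normal space at $\bar x$ satisfies

$$\|(I-\Pi(\bar x))\nabla f(x)\|=o(\|\nabla f(x)\|)\quad\text{as }x\to\bar x.\tag{9}$$

The Hessian may vanish at a regular point. The next lemma collects the facts from subanalytic geometry that we use.

**Lemma 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $K\subset\mathbb R^p$ be compact.*

*(a) For every $r\in\mathbb R$ there are $\theta\in(\frac12,1)$ and $C,c_0>0$ such that*

$$|F(x)-r|^\theta\le C\|g\|\quad\text{whenever }x\in K,\ |F(x)-r|\le c_0,\ g\in\partial F(x).\tag{10}$$

*(b) There are $C,\alpha>0$ such that $\operatorname{dist}(x,S)\le C\|g\|^\alpha$ whenever $x\in K$, $g\in\partial F(x)$ and $\|g\|\le1$.*

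*(c) If $\psi=0$, the regular points contain a relatively open and dense subset of $S$.*

We call $\theta\in[\frac12,1)$ a Łojasiewicz exponent at $\bar x$ if (10) holds near $\bar x$ with $r=F(\bar x)$.

#### 3.2.1 Almost sure convergence of Algorithm 1

The first theorem, proved in Subsection B.2, describes the whole trajectory.

**Theorem 3.1.** *Under Assumptions 1.1 and 1.2, the following hold almost surely for every $\eta>0$.*

*(a) The residuals satisfy*

$$\sum_{t\ge1}\ell_t^{-2}\big(\|G_t\|^2+\|g_t\|^2\big)<\infty.\tag{11}$$

*(b) We have $\sum_t\|x_{t+1}-x_t\|<\infty$, and $x_t$ converges to a point $x_\infty\in S$.*

*(c) The estimator satisfies $e_t=A_t/N_t+o(N_t^{-1/2})$.*

*(d) For every Łojasiewicz exponent $\theta$ at $x_\infty$,*

$$|F(x_t)-F(x_\infty)|=O\big((\ell_t^2/t)^{1/(2\theta)}\big).\tag{12}$$

By (11), the first $m$ squared residuals sum to $O(\ln^2m)$. The corresponding worst-case guarantee in [21] is of order $m^{1/3}$. Up to logarithms, (12) is the rate of [12], here obtained without a global inequality or knowledge of $\theta$.

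#### 3.2.2 The exact constant and the limit law

Let $Z_m:=A_m/\sqrt{N_m}$ be the normalized sum of the noise in the unbiased samples. Write $\operatorname{Av}_m[a_t]:=H_m^{-1}\sum_{t\in W_m}\eta_ta_t$ for the mean over the output index. Our main result is proved in Subsection B.3.

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold.*

*(a) We have $Z_m\Rightarrow\Sigma(x_\infty)^{1/2}Z$, where $Z$ is a standard Gaussian vector independent of $x_\infty$. The convergence is stable, so it also holds jointly with $x_\infty$ and conditionally on events of positive probability.*

*(b) Whatever the limit point,*

$$\mathcal T_m\operatorname{Av}_m\big[\|g_t\|^2\big]\le\|Z_m\|^2+o_P(1).\tag{13}$$

*Consequently, for every $M>0$,*

$$\limsup_{m\to\infty}\mathbb E\min\big\{\mathcal T_m\operatorname{dist}^2(0,\partial F(\widetilde x_m)),\,M\big\}\le\mathbb E\operatorname{tr}\Sigma(x_\infty)\le\sigma^2.\tag{14}$$

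*(c) On the event that $x_\infty$ is regular,*

$$\sqrt{\mathcal T_m}\,\widetilde g_m=-\Pi(x_\infty)Z_m+o_P(1).\tag{15}$$

*(d) If $\bar x$ is isolated in $S$, then on the event $\{x_\infty=\bar x\}$,*

$$\widetilde g_m=-\frac1{N_m}\sum_{t=1}^m\sum_{j=1}^{b_t}\delta(\bar x;\zeta_{t,j})+o_P(N_m^{-1/2}).\tag{16}$$

Thus, to first order, the residual at an isolated point is the error made by someone who knows $\bar x$ and spends the whole budget estimating $\nabla f(\bar x)$.

### 3.3 Non-asymptotic analysis of the normalized variant

In this subsection $\psi=0$. Define

$$s(y):=\inf\{\|\nabla f(x)\|:f(x)=y\},\qquad \Lambda(\varepsilon):=\int_{F^\star}^{f(x_1)}\frac{dy}{\max\{s(y),\varepsilon\}}.\tag{17}$$

The number $\Lambda(\varepsilon)$ bounds the length of a gradient trajectory from $x_1$ to its first $\varepsilon$-stationary point.

> **Algorithm 2** (Normalized hybrid SGD)
>
> 1. **Initialization:** Set $n:=\lceil(36\sigma/\varepsilon)^2\rceil$, $r:=\sigma/(Ln)$ and $\beta_t:=1-1/n$. Set $b_1:=n$, and $b_t:=1$ for $t\ge2$.
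> 2. **For** $t=1,\dots,m$, compute $v_t$ from (2) and set $x_{t+1}:=x_t-r\,v_t/\|v_t\|$. If $v_t=0$, use a fixed unit direction.
> 3. **Return** $\hat x$, chosen uniformly from the $\lceil m/2\rceil$ iterates $x_t$ with the smallest values of $\|v_t\|$.

**Theorem 3.3.** *Let $\psi=0$, $F^\star>-\infty$ and $0<\varepsilon\le\sigma$, and let Assumption 1.1(b)–(c) hold. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ for every positive integer $m\ge8nL\Lambda(\varepsilon)/\sigma$. For the least such $m$, the number of gradient evaluations is*

$$O\Big(\frac{\sigma^2+L\sigma\Lambda(\varepsilon)}{\varepsilon^2}\Big),\tag{18}$$

*with an absolute constant. Moreover:*

- *(a) We always have $\Lambda(\varepsilon)\le(f(x_1)-F^\star)/\varepsilon$.*
- *(b) If $f$ is coercive and tame, then $\sup_{\varepsilon>0}\Lambda(\varepsilon)<\infty$.*
- *(c) If $f$ is coercive and of class $C^k$ with $k\ge2$, then $\Lambda(\varepsilon)=O(\varepsilon^{-p/k})$. For coercive $f\in C^\infty$, the cost is therefore $\varepsilon^{-2-o(1)}$.*

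Part (a) recovers the optimal worst-case bound of [1]. The constants in (b) and (c) depend on $f$.

Using Algorithm 2 as a fallback removes the truncation in (14).

**Corollary 3.1.** *Let $\psi=0$, let Assumptions 1.1 and 1.2 hold, and fix $\kappa>0$. Given $L$, $\sigma$ and an upper bound on $\sup\Lambda$, a combination of Algorithms 1 and 2 has the following guarantee for all sufficiently small $\varepsilon$. It returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ after at most $(1+\kappa)\sigma^2\varepsilon^{-2}$ gradient evaluations.*

### 3.4 Optimality of the limit law

The classical local minimax theorem applies to the gradient without any condition on the Hessian. As in [7, 10], we perturb the sampling law $P$.

Let $\psi=0$ and $\bar x\in S$. For $h\in\mathbb R^p$, let $P_h$ have density proportional to $1+\tanh\langle h,\delta(\bar x;\cdot)\rangle$ with respect to $P$. Write $\mathbb E_h$ for expectation under sampling from $P_h$, and put $\nabla f_h(x):=\mathbb E_h\nabla f(x;\xi)$.

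**Proposition 3.1.** *Let Assumptions 1.1 and 1.2 hold with $\psi=0$. Let $\hat x_n$ be any randomized function of $n$ samples such that $\hat x_n\to\bar x$ in probability under $P$. Then, for every $M>0$,*

$$\sup_{J}\liminf_{n\to\infty}\max_{h\in J}\mathbb E_{h/\sqrt n}\min\big\{n\|\nabla f_{h/\sqrt n}(\hat x_n)\|^2,M\big\}\ge\mathbb E\min\big\{\|\Sigma(\bar x)^{1/2}Z\|^2,M\big\},\tag{19}$$

*where $J$ ranges over finite subsets of $\mathbb R^p$. If $\bar x$ is isolated and $x_\infty=\bar x$ almost surely, then for Algorithm 1 the expectation on the left converges to the right-hand side for every $h$.*

The lower bound covers estimators with unlimited computation, including empirical risk minimization.

## 4 Examples

### 4.1 Models covered by the assumptions

Both test problems in [21] are analytic and satisfy Assumption 1.1(b)–(c). The classification problem with a Tikhonov term is coercive. The logistic problem is coercive when the origin lies in the interior of the convex hull of its data vectors.

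More generally, suppose that $f(x;\xi)$ is jointly analytic, that $\xi$ has compact support, and that $\psi$ is the indicator of a compact semialgebraic set. Then both assumptions hold. This includes neural networks of any size with sigmoid, tanh, softplus or GELU activations, squared loss, bounded data, and weights restricted to a ball.

### 4.2 Limit laws at degenerate solutions

Let $\bar x$ be isolated in $S$, with $\mathbb P(x_\infty=\bar x)>0$. Suppose that

$$x-\bar x=D(g)+o(\|g\|^a)\qquad\text{as }(x,g)\to(\bar x,0),\ g\in\partial F(x),$$

where $D$ is continuous and positively homogeneous of degree $a>0$. Theorem 3.2 and the continuous mapping theorem give, conditionally on $x_\infty=\bar x$,

$$\mathcal T_m^{a/2}(\widetilde x_m-\bar x)\Rightarrow D\big(\Sigma(\bar x)^{1/2}Z\big).$$

Here are three cases, with $f$ analytic and $H:=\nabla^2f(\bar x)$.

- If $\psi=0$ and $H$ is invertible, then $a=1$ and $D=H^{-1}$. This is the Polyak–Juditsky law.
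- If $\psi=0$ and $f(\bar x+d)=f(\bar x)+\frac14\|d\|^4+O(\|d\|^5)$, then $a=\frac13$ and $D(g)=g/\|g\|^{2/3}$. The rate is $\mathcal T_m^{-1/6}$.
- If $\psi$ is the indicator of a polyhedron and $H\succ0$, then $a=1$, and $D(g)$ minimizes $\frac12\langle Hd,d\rangle-\langle g,d\rangle$ over the critical cone [9, Section 2E]. This is the limit law of sample average approximation [15]. Algorithm 1 attains it without strict complementarity.

### 4.3 A problem on which averaged SGD is polynomially slower

Fix an integer $k\ge2$. For $x=(y,z)\in[0,1]\times[0,\infty)$, let

$$f(x;\xi):=\tfrac1{2k}y^{2k}+\tfrac12z^2-\xi z,\qquad \xi\sim\mathcal N(0,1),$$

and let $\psi$ be the indicator of this domain. Both assumptions hold, so Algorithm 1 has residual $O_P(\mathcal T_m^{-1/2})$.

**Proposition 4.1.** *Run projected SGD from $x_1=(1,0)$ with any deterministic nonincreasing step-sizes $\eta_t\in(0,\frac1{2k}]$. Let $\bar x_m$ be any convex combination of $x_2,\dots,x_m$ whose weights are independent of the samples. Then there is $c>0$ such that, for infinitely many $m$,*

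$$\mathbb P\Big(\operatorname{dist}(0,\partial F(\bar x_m))\ge c\,m^{-\frac{2k-1}{6k-4}}\Big)\ge\frac1{8\pi}.$$

The exponent is $3/8$ for $k=2$ and tends to $1/3$ as $k$ grows. The statement covers the last iterate, a random iterate and the Polyak–Ruppert average.

## 5 Conclusion

On a fixed coercive analytic or semialgebraic problem, finding a stationary point asymptotically costs no more than estimating one gradient with variance $\sigma^2$. A single-loop hybrid method achieves this without knowing the geometry of the problem. Two questions remain: whether (15) holds for the last iterate, and which limit laws arise at stationary points that are not regular.

## A Appendix: Properties of the estimator and of tame functions

### A.1 The proof of Lemma 2.1: Martingale representation

Multiply (2) by $N_t$ and subtract $N_t\nabla f(x_t)=(N_{t-1}+b_t)\nabla f(x_t)$. This gives

$$N_te_t=N_{t-1}e_{t-1}+N_{t-1}\big(\delta(x_t;\xi_t)-\delta(x_{t-1};\xi_t)\big)+\sum_j\delta(x_t;\zeta_{t,j}).$$

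Summation yields $N_te_t=A_t+B_t$. Given $\mathcal F_{t-1}$, the new noise terms are independent and centered. A variance is at most the corresponding second moment, so Assumption 1.1(b)–(c) gives (4). ∎

### A.2 The proof of Lemma 2.2: Bounds along a trajectory

The sequence $c_t:=\sqrt{3+V_t}\,\ln(3+V_t)$ is predictable and nondecreasing. Let $M_t:=\sum_{s\le t}(B_s-B_{s-1})/c_s$. By (4),

$$\mathbb E\|M_t\|^2\le\mathbb E\sum_s\frac{V_s-V_{s-1}}{c_s^2}\le\int_3^\infty\frac{du}{u\ln^2u}<1.$$

Hence $\sup_t\|M_t\|<\infty$ almost surely. Summation by parts gives $\|B_t\|\le2c_t\sup_s\|M_s\|$. The same argument, with $\sigma^2N_t$ in place of $V_t$, bounds $A_t$. This proves (5).

If $b_t$ is nondecreasing, then $N_s/N_t\le s/t$ for $s\le t$. Therefore

$$\sum_{t>s}\omega_t\frac{N_s^2}{N_t^2}\le\omega_s\,s^2\sum_{t>s}t^{-2}\le\omega_s\,s.$$

Exchanging the order of summation gives (6). ∎

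### A.3 The proof of Lemma 3.1: Consequences of tameness

(a) We use the following result [4, Theorem 3.1]. If a subanalytic function $F$ is continuous on its closed domain, then near each stationary point $\bar x$ we have $|F(x)-F(\bar x)|^\theta\le C\operatorname{dist}(0,\partial F(x))$ for some $\theta<1$.

Near a nonstationary point the residual is bounded away from zero, so the same inequality holds there. Cover the compact set $K\cap\{F=r\}$ by finitely many such neighborhoods. For small $c_0\le1$ they also cover $K\cap\{|F-r|\le c_0\}$. On this set each inequality remains valid when $\theta$ increases, so a common $\theta\in(\frac12,1)$ exists.

(b) Let $K'$ be a closed ball containing $K$ and a minimizer of $F$. Over any closed ball, the graph of $F$ is compact and hence globally subanalytic. Such sets are closed under first-order definitions [22]. Thus

$$\Gamma:=\{(x,g):x\in K',\ g\in\partial F(x),\ \|g\|\le1\}$$

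is compact and subanalytic.

The classical Łojasiewicz inequality [3, Theorem 6.4] concerns continuous subanalytic functions $\phi_1,\phi_2$ on a compact subanalytic set. If $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le C|\phi_2|^\alpha$ for some $C,\alpha>0$. Apply it on $\Gamma$ with $\phi_1=\operatorname{dist}(x,S\cap K')$ and $\phi_2=\|g\|$.

(c) By [17], any open ball has a finite stratification into manifolds, compatible with $S$, that satisfies Thom's condition $a_f$. This condition says the following. If points $x_i$ of a stratum $Y$ converge to a point $\bar x$ of another stratum $Y'$, then every limit of the spaces $\ker d(f|_Y)(x_i)$ contains $\ker d(f|_{Y'})(\bar x)$.

When $Y'\subset S$, the latter kernel is the whole tangent space of $Y'$. Since $\nabla f(x_i)$ is orthogonal to $\ker d(f|_Y)(x_i)$, every limit of $\nabla f(x_i)/\|\nabla f(x_i)\|$ is normal to $Y'$. So (9) holds at each point near which $S$ coincides with one stratum.

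These points form an open subset of $S$. They are also dense: in any nonempty relatively open subset of $S$, take a point of a stratum of largest dimension meeting that subset. ∎

## B Appendix: Convergence analysis of Algorithm 1

We often use the following consequences of (7) and (8):

$$t\le N_t\le2t\ell_t,\qquad t\|x_{t+1}-x_t\|^2=\eta^2\ell_t^{-4}\|G_t\|^2.$$

### B.1 One-iteration analysis

**Lemma B.1.** *Let $\chi:=1$ if $\psi=0$, and $\chi:=\frac12$ otherwise. Then*

$$F(x_{t+1})\le F(x_t)+\eta_t\Big[\langle e_t,G_t\rangle-\big(\chi-\tfrac{L\eta_t}2\big)\|G_t\|^2\Big],\qquad \|g_t-(G_t-e_t)\|\le L\eta_t\|G_t\|.\tag{20}$$

*If $L\eta_t\le\frac14$, then*

$$F(x_{t+1})\le F(x_t)-\tfrac{\eta_t}8\|G_t\|^2+\eta_t\|e_t\|^2,\qquad \|g_t\|^2\le4\|G_t\|^2+2\|e_t\|^2.\tag{21}$$

*Moreover, $x_t$, $v_t$ and $G_t$ are square integrable, and $F(x_t)$ is integrable.*

*Proof.* Comparing $x_{t+1}$ with $x_t$ in Step 2 of Algorithm 1 gives

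$$\psi(x_{t+1})\le\psi(x_t)+\eta_t\langle v_t,G_t\rangle-\chi\eta_t\|G_t\|^2\tag{22}$$

with $\chi=\frac12$. If $\psi=0$, then $G_t=v_t$, and (22) holds with $\chi=1$.

By Jensen's inequality, $\nabla f$ is $L$-Lipschitz on $\mathcal X$. Hence

$$f(x_{t+1})\le f(x_t)-\eta_t\langle\nabla f(x_t),G_t\rangle+\tfrac{L\eta_t^2}2\|G_t\|^2.$$

Adding (22) gives the first part of (20). The second part follows from $g_t-(G_t-e_t)=\nabla f(x_{t+1})-\nabla f(x_t)$.

For (21), use $\langle e_t,G_t\rangle\le\|e_t\|^2+\frac14\|G_t\|^2$ and $\|g_t\|\le\frac54\|G_t\|+\|e_t\|$.

Finally, (22) implies $\psi(x_{t+1})+\frac{\eta_t}4\|G_t\|^2\le\psi(x_t)+\eta_t\|v_t\|^2$. The function $\psi$ is bounded below, and $\nabla f$ grows at most linearly on $\mathcal X$. The integrability claims follow by induction from this inequality and (2). ∎

### B.2 The proof of Theorem 3.1: Almost sure convergence

**Step 1: The objective values converge.** Choose a deterministic $t_0$ such that $L\eta_t\le\frac14$ and $2L^2\eta^2\ell_t^{-4}\le\frac1{16}$ for $t\ge t_0$. By Lemma 2.1,

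$$\mathbb E\|e_t\|^2\le\frac{2\sigma^2}t+\frac{2\,\mathbb EV_t}{N_t^2}.$$

Apply (6) with $\omega_t=\eta_t$. Since $\sum_t\eta_t/t<\infty$, there is a constant $C$, independent of $m$, such that

$$\sum_{t\le m}\eta_t\mathbb E\|e_t\|^2\le C+\frac1{16}\sum_{t=t_0}^m\eta_t\mathbb E\|G_t\|^2.$$

Summing (21) gives

$$\frac18\sum_{t=t_0}^m\eta_t\mathbb E\|G_t\|^2\le\mathbb EF(x_{t_0})-F^\star+\sum_{t\le m}\eta_t\mathbb E\|e_t\|^2.$$

These two inequalities bound both sums uniformly in $m$. Hence, almost surely,

$$\sum_t\eta_t\big(\|G_t\|^2+\|e_t\|^2\big)<\infty.\tag{23}$$

The sequence $F(x_t)+\sum_{s\ge t}\eta_s\|e_s\|^2$ is bounded below and is nonincreasing for $t\ge t_0$. Thus $F(x_t)$ has a limit $F_\infty$. By coercivity, the iterates stay in a compact set $K$. Put $\Delta_t:=F(x_t)-F_\infty$.

**Step 2: The error along a trajectory.** The sum $\sum_t\ell_t^{-2}\|A_t\|^2/N_t^2$ has expectation at most $\sigma^2\sum_t1/(t\ell_t^2)$, so it is finite almost surely. Fix a trajectory on which this sum is finite and (5) and (23) hold. From now on, constants may depend on the trajectory.

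By (23), $V_t\le CN_t^2$, so $\ln(3+V_t)\le C\ell_t$. Then (5) gives

$$\|e_t\|^2\le\rho_t+C\ell_t^2\frac{V_t}{N_t^2},\qquad \rho_t:=\frac{2\|A_t\|^2}{N_t^2}+\frac{C\ell_t^2}{t^2},\qquad \sum_t\ell_t^{-2}\rho_t<\infty.\tag{24}$$

**Step 3: A weighted energy estimate.** Apply Lemma 3.1(a) to $K$ and $r=F_\infty$. There are $\theta\in(\frac12,1)$ and $t_1\ge t_0$ such that $|\Delta_{t+1}|\le C\|g_t\|^{1/\theta}$ for $t\ge t_1$.

For an integer $n\ge t_1$, set

$$\lambda_t:=\sqrt{\min\{t,n\}},\qquad w_t:=\lambda_t\eta_t,\qquad Q_n:=\sum_{t\ge1}w_t\|G_t\|^2,\qquad R_n:=\sum_{t\ge1}w_t\|e_t\|^2.$$

Both sums are finite by (23). We have $w_t\le\eta\ell_t^{-2}$, with equality for $t\le n$. We will bound $Q_n$ and $R_n$ by constants independent of $n$. Let $\kappa:=1/100$.

The sequence $w_t\ell_t^2=\eta\min\{1,\sqrt{n/t}\}$ is nonincreasing. Using it as $\omega_t$ in (6), we obtain from (24) that

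$$R_n\le C+C\sum_t\ell_t^{-2}w_t\|G_t\|^2\le C'+\kappa Q_n.\tag{25}$$

The last step holds because $C\ell_t^{-2}\le\kappa$ for all but finitely many $t$, and $w_t\le\eta$.

Next, multiply the first inequality in (21) by $\lambda_t$ and sum over $t\ge t_1$. Since $\lambda_t$ is eventually constant and $\Delta_t\to0$, summation by parts gives

$$\tfrac18Q_n\le C+R_n+\sum_{t=t_1}^{n-1}(\lambda_{t+1}-\lambda_t)\Delta_{t+1}.\tag{26}$$

For $t_1\le t<n$, Young's inequality with exponents $2\theta$ and $2\theta/(2\theta-1)$ yields

$$(\lambda_{t+1}-\lambda_t)|\Delta_{t+1}|\le Ct^{-1/2}\|g_t\|^{1/\theta}\le\kappa w_t\|g_t\|^2+C\Big(\frac{\ell_t^2}{t^\theta}\Big)^{1/(2\theta-1)}.$$

The last term is summable, because $\theta<1$ implies $\theta/(2\theta-1)>1$. This is why one schedule works for every exponent.

Inserting this bound in (26), and using (21) and (25), we get

$$\tfrac18Q_n\le C+R_n+\kappa(4Q_n+2R_n)\le C'+7\kappa Q_n.$$

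Since $7\kappa<\frac18$, the sums $Q_n$ are bounded, and by (25) so are the $R_n$. Letting $n\to\infty$ gives $\sum_t\ell_t^{-2}(\|G_t\|^2+\|e_t\|^2)<\infty$. With (21), this proves (a).

**Step 4: Parts (b) and (c).** By the Cauchy–Schwarz inequality,

$$\sum_t\|x_{t+1}-x_t\|\le\eta\Big(\sum_t\frac1{t\ell_t^2}\Big)^{1/2}\Big(\sum_t\frac{\|G_t\|^2}{\ell_t^2}\Big)^{1/2}<\infty.$$

So $x_t\to x_\infty$ and $F_\infty=F(x_\infty)$. By (11), $\liminf\|g_t\|=0$. The graph of $\partial F$ is closed, so $x_\infty\in S$. This proves (b).

By (4), the predictable quadratic variation of the martingale $\sum_t(B_t-B_{t-1})/\sqrt{N_t}$ is at most

$$L^2\sum_tN_t\eta_t^2\|G_t\|^2\le2L^2\eta^2\sum_t\ell_t^{-3}\|G_t\|^2.$$

This is finite almost surely, so the martingale converges almost surely. Kronecker's lemma gives $B_t=o(\sqrt{N_t})$, which is (c).

**Step 5: Part (d).** Let $t$ be large, and put $\nu:=\ell_t/\sqrt t$. By (c) and (5), $\|e_s\|\le C\nu$ for $s\in[t/2,2t]$. The two inequalities in (21) imply

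$$\Delta_{s+1}\le\Delta_s-\eta_s\big(\tfrac1{32}\|g_s\|^2-2\|e_s\|^2\big).$$

Also, $\sum_{s\le2t}\|g_s\|^2\le C\ell_t^2$ by (11).

Call an index $s\in[t/2,2t]$ slow if $\|g_s\|\le C_1\nu$. For a sufficiently large $C_1$, independent of $t$, we have three facts:

- Each of $[t/2,t)$ and $[t,2t]$ contains a slow index.
- If $s$ is not slow, then $\Delta_{s+1}\le\Delta_s$.
- If $s$ is slow, then $|\Delta_{s+1}|\le C\nu^{1/\theta}$, where $\theta$ is now any Łojasiewicz exponent at $x_\infty$.

The last slow index $s<t$ gives $\Delta_t\le\Delta_{s+1}\le C\nu^{1/\theta}$. The first slow index $s\ge t$ gives

$$\Delta_t\ge\Delta_s\ge\Delta_{s+1}-\eta_s\|e_s\|^2\ge-C\nu^{1/\theta},$$

because $1/\theta\le2$. This proves (12). ∎

### B.3 The proof of Theorem 3.2: The exact constant and the limit law

**(a)** Reveal the samples in the order in which they are drawn. Then $A_m$ is a sum of $N_m$ martingale differences.

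The map $x\mapsto\delta(x;\cdot)$ is Lipschitz from $\mathcal X$ to $L^2(P)$. Hence $\Sigma$ is continuous, and the sum of the conditional covariances satisfies

$$\frac1{N_m}\sum_{t\le m}b_t\Sigma(x_t)\to\Sigma(x_\infty)\quad\text{almost surely}.$$

The same map sends compact sets to compact subsets of $L^2(P)$, and these are uniformly square integrable. The trajectory is bounded, so for each $c>0$,

$$\sup_t\mathbb E_\xi\big[\|\delta(x_t;\xi)\|^2\,\mathbf 1\{\|\delta(x_t;\xi)\|>c\sqrt{N_m}\}\big]\to0\quad\text{almost surely}.$$

This gives the conditional Lindeberg condition. For a single filtration, these two conditions imply stable convergence to the Gaussian mixture [13, Corollary 3.1]. Applying that result to each linear functional of $Z_m$ proves (a).

**(b)** For $t\in W_m$, let a hat denote multiplication by $\sqrt{N_m}$. Call a family $(a_t)_{t\in W_m}$ *negligible* if $\operatorname{Av}_m\|a_t\|^2=o_P(1)$. By Markov's inequality for $\tau_m$, such a family satisfies $a_{\tau_m}=o_P(1)$.

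We have $N_m-N_{m-k_m}\le k_mb_m=o(N_m)$. Thus $N_t/N_m\to1$ uniformly on $W_m$, and Doob's inequality gives

$$\max_{t\in W_m}\|A_t-A_m\|=o_P(\sqrt{N_m}).$$

Together with Theorem 3.1(c), this shows that

$$\max_{t\in W_m}\|\hat e_t-Z_m\|=o_P(1).\tag{27}$$

Let $m':=\min W_m$. Since $H_m\ge\eta\sqrt m/\ell_m^3$, we have $N_m/H_m=O(\sqrt m\,\ell_m^4)$. The exponent $1/(2\theta)$ in (12) exceeds $\frac12$. Therefore

$$\frac{N_m}{H_m}\big|F(x_{m'})-F(x_{m+1})\big|\to0\quad\text{almost surely}.\tag{28}$$

Sum (21) over $W_m$. By (27) and (28), $\operatorname{Av}_m\|\hat G_t\|^2=O_P(1)$.

Now sum the first inequality in (20) over $W_m$. Using (27), (28) and $\eta_t\to0$, we obtain

$$\operatorname{Av}_m\big[\chi\|\hat G_t\|^2-\langle Z_m,\hat G_t\rangle\big]\le o_P(1).\tag{29}$$

The second inequality in (20), together with (27), shows that

$$\hat g_t-(\hat G_t-Z_m)\ \text{ is negligible}.\tag{30}$$

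Since $\chi\ge\frac12$, inequality (29) gives

$$\operatorname{Av}_m\|\hat G_t-Z_m\|^2=\|Z_m\|^2+2\operatorname{Av}_m\big[\tfrac12\|\hat G_t\|^2-\langle Z_m,\hat G_t\rangle\big]\le\|Z_m\|^2+o_P(1).$$

With (30) and $\mathcal T_m/N_m\to1$, this proves (13).

For (14), apply Jensen's inequality to the concave function $\min\{\cdot,M\}$ and the draw of $\tau_m$. By (13), the expectation in (14) is at most $\mathbb E\min\{\|Z_m\|^2,M\}+o(1)$. By (a), the limit of this expression is at most $\mathbb E\operatorname{tr}\Sigma(x_\infty)$.

**(c)** We first show that, almost surely,

$$\operatorname{dist}(x_t,S)=O(t^{-\alpha'})\quad\text{for some }\alpha'>0.\tag{31}$$

By (11), some $s\in[t,t+\sqrt t]$ satisfies $\|g_s\|\le C\ell_tt^{-1/4}$. Lemma 3.1(b) then gives $\operatorname{dist}(x_{s+1},S)\le C(\ell_tt^{-1/4})^\alpha$. Moreover,

$$\|x_{s+1}-x_t\|\le\eta_t(\sqrt t+1)^{1/2}\Big(\sum_{j\le2t}\|G_j\|^2\Big)^{1/2}\le Ct^{-1/4}.$$

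These two bounds prove (31).

Work on the event that $x_\infty$ is regular, and write $\Pi:=\Pi(x_\infty)$. Near $x_\infty$, the set $S$ is a $C^1$ manifold, possibly a single point. Hence $\|\Pi(y-y')\|\le o(1)\|y-y'\|$ as $y,y'\to x_\infty$ within $S$.

Apply this to points of $S$ nearest to $x_{m'}$ and $x_{m+1}$. We have $x_{m'}-x_{m+1}=H_m\operatorname{Av}_m[G_t]$ and $\sqrt{N_m}/H_m=O(\ell_m^4)$. So (31) gives

$$\|\Pi\operatorname{Av}_m[\hat G_t]\|\le o(1)\,\|\operatorname{Av}_m[\hat G_t]\|+O(\ell_m^4m^{-\alpha'})=o_P(1).\tag{32}$$

If $x_\infty$ is isolated, then $\Pi=I$. By (29) and (32), $\hat G_t$ is negligible. Then (30) gives (15).

In the other case, $\chi=1$ and $g_t=\nabla f(x_{t+1})$. By (9) and (13), $(I-\Pi)\hat g_t$ is negligible. By (30), so is $(I-\Pi)(\hat G_t-Z_m)$. Now write

$$\|\hat G_t\|^2-\langle Z_m,\hat G_t\rangle=\|\Pi\hat G_t\|^2-\langle Z_m,\Pi\hat G_t\rangle+\langle(I-\Pi)(\hat G_t-Z_m),\hat G_t\rangle.$$

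The second term on the right has average $o_P(1)$ by (32). The third has average $o_P(1)$ by the Cauchy–Schwarz inequality. Thus (29) shows that $\Pi\hat G_t$ is negligible. By (30), $\hat g_t+\Pi Z_m$ is negligible, which proves (15).

**(d)** Consider the martingale

$$M_m:=A_m-\sum_{t\le m}\sum_j\delta(\bar x;\zeta_{t,j}).$$

Its predictable quadratic variation is at most $U_m:=L^2\sum_{t\le m}b_t\|x_t-\bar x\|^2$. On $\{x_\infty=\bar x\}$ we have $U_m=o(N_m)$.

Fix $a,c>0$ and stop the martingale just before $U_t$ exceeds $cN_m$. Chebyshev's inequality gives

$$\mathbb P\big(\|M_m\|^2>aN_m,\ U_m\le cN_m\big)\le c/a.$$

Let $m\to\infty$ and then $c\to0$. This shows that $M_m=o_P(\sqrt{N_m})$ on the event, and (16) follows from (15). ∎

## C Appendix: Analysis of the normalized variant

### C.1 The proof of Theorem 3.3: Complexity in terms of length

**The estimator.** Put $\nu:=\sigma/\sqrt n\le\varepsilon/36$. The two samples in (2) are independent, so, as in [21, Lemma 2.1],

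$$\mathbb E\|e_t\|^2\le\big(1-\tfrac1n\big)^2\big(\mathbb E\|e_{t-1}\|^2+L^2r^2\big)+\frac{\sigma^2}{n^2}.$$

We have $Lr=\sigma/n$ and $(1-\frac1n)^2(1+\frac1n)+\frac1n\le1$. Induction therefore gives $\mathbb E\|e_t\|^2\le\nu^2$ for all $t$.

Let $\rho_t:=\|e_t\|+Lr$ and $\bar\rho:=\frac1m\sum_{t\le m}\rho_t$. Then $\mathbb E\bar\rho^2\le4\nu^2$.

**A change of scale for the objective.** Fix $\lambda>0$. Define

$$w(y):=\begin{cases}1/\max\{s(y),\lambda\},&y\le f(x_1),\\ 1/\lambda,&y>f(x_1),\end{cases}\qquad \varphi(y):=\int_{F^\star}^yw.$$

The function $w$ is bounded. It is Borel, because each set $\{s<c\}$ is the continuous image of an open set and hence is $\sigma$-compact. Also, $\varphi\ge0$ on the range of $f$, and $\varphi(f(x_1))=\Lambda(\lambda)$.

Every point $x$ of the segment $[x_t,x_{t+1}]$ satisfies $\|\nabla f(x)-v_t\|\le\rho_t$. So the derivative of $f$ along the segment, at unit speed, is at most $-(\|v_t\|+\rho_t)+2\rho_t$. Moreover,

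$$\frac1{\max\{\|v_t\|+\rho_t,\lambda\}}\le w(f(x))\le\frac1\lambda.$$

Integrating along the segment gives

$$\varphi(f(x_{t+1}))-\varphi(f(x_t))\le-r\min\Big\{1,\frac{\|v_t\|}\lambda\Big\}+\frac{2r\rho_t}\lambda.$$

After summation,

$$\frac1m\#\{t\le m:\|v_t\|\ge\lambda\}\le\frac{\Lambda(\lambda)}{rm}+\frac{2\bar\rho}\lambda.\tag{33}$$

**The output.** Inequality (33) holds on every trajectory and for every $\lambda$. We may therefore take $\lambda:=\max\{\varepsilon/2,8\bar\rho\}$. Then $\Lambda(\lambda)\le2\Lambda(\varepsilon)\le rm/4$, so the right-hand side of (33) is at most $\frac12$.

The selected index $\tau$ thus satisfies $\|v_\tau\|<\lambda$. Given the trajectory, each index is selected with probability at most $2/m$, so $\mathbb E\|e_\tau\|^2\le2\nu^2$. Hence

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\tfrac\varepsilon2+16\nu+\sqrt2\,\nu\le\varepsilon.$$

The cost is $n+3(m-1)$, which gives (18).

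**Bounds on the length.** Part (a) is immediate from (17).

For (b), let $K:=\{f\le f(x_1)\}$. By (10), near each level $y_0\in[F^\star,f(x_1)]$ we have $1/s(y)\le C|y-y_0|^{-\theta}$ on this interval, with $\theta<1$. So $1/s$ is locally integrable on a compact interval, and hence integrable.

For (c), part (a) lets us assume $k\ge p$. We use Yomdin's quantitative Sard theorem for polynomials [25]. It states that, for a polynomial $q$ of degree at most $k$ on a ball of radius $h$ in $\mathbb R^p$, the values of $q$ at points with $\|\nabla q\|\le\lambda$ are covered by $C(p,k)$ intervals of length $\lambda h$.

For $\lambda\le1$, cover $K$ by $O(h^{-p})$ balls of radius $h:=\lambda^{1/(k-1)}$. On each ball, the Taylor polynomial $q$ of degree $k-1$ satisfies $|f-q|\le C\lambda h$ and $\|\nabla f-\nabla q\|\le C\lambda$. Therefore

$$\mu(\lambda):=\operatorname{Leb}\{y\in[F^\star,f(x_1)]:s(y)<\lambda\}\le C\lambda h^{1-p}\le C\lambda^{1-p/k}.$$

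For $\lambda>1$, use $\mu(\lambda)\le f(x_1)-F^\star$. By Fubini's theorem,

$$\Lambda(\varepsilon)=\int_\varepsilon^\infty\mu(\lambda)\lambda^{-2}\,d\lambda=O(\varepsilon^{-p/k}).\qquad∎$$

### C.2 The proof of Corollary 3.1: The constant one in mean square

Fix $a\in(0,1)$ and $R>0$, and write $N:=N_m$. The method has three steps.

1. Run Algorithm 1 to obtain $\widetilde x_m$.
2. Average $\lceil aN\rceil$ fresh gradients at $\widetilde x_m$. If the average has norm at most $R/\sqrt N$, accept and return $\widetilde x_m$.
3. Otherwise, return the output $x'$ of an independent run of Algorithm 2 from $x_1$, with budget $aN$.

The total cost is at most $(1+2a+o(1))N$. By Theorem 3.3, for large $N$ the accuracy in the last step can be set so that $N\,\mathbb E\|\nabla f(x')\|^2\le C_0/a$. The constant $C_0$ depends only on $L$, $\sigma$ and the bound on $\sup\Lambda$.

Let $X:=\sqrt N\|\nabla f(\widetilde x_m)\|$. If $X\ge2R$, Chebyshev's inequality bounds the conditional probability of acceptance by $4\sigma^2/(aX^2)$. With $M:=\max\{4R^2,4\sigma^2/a\}$, it follows from (14) that

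$$\mathbb E\big[X^2\mathbf 1\{\text{accept}\}\big]\le\mathbb E\min\{X^2,M\}\le\sigma^2+o(1).$$

Again by Chebyshev's inequality and (14),

$$\mathbb P(\text{reject})\le\mathbb P(X>R/2)+\frac{4\sigma^2}{aR^2}\le\frac{8\sigma^2}{aR^2}+o(1).$$

The returned point therefore satisfies

$$N\,\mathbb E\|\nabla f(\hat x)\|^2\le\sigma^2\Big(1+\frac{8C_0}{a^2R^2}\Big)+o(1).$$

Choose $a$ small and then $R$ large, so that $(1+2a)\big(1+8C_0/(a^2R^2)\big)<1+\kappa$. Since $N_{m+1}/N_m\to1$, a suitable $m$ exists for every sufficiently small $\varepsilon$. ∎

## D Appendix: The lower bounds

### D.1 The proof of Proposition 3.1: Local minimax optimality

Write $\bar\delta:=\delta(\bar x;\cdot)$. Let $c(h)$ be the normalizing constant of $P_h$, so that $c(h)\to1$ as $h\to0$. Each path $u\mapsto P_{uh}$ is differentiable in quadratic mean at zero, with score $\langle h,\bar\delta\rangle$ [23, Example 25.16]. We have

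$$\nabla f_h(x)=\nabla f(x)+c(h)^{-1}\mathbb E\big[\delta(x;\xi)\tanh\langle h,\bar\delta(\xi)\rangle\big].$$

By dominated convergence, the parameter $\vartheta(h):=\nabla f_h(\bar x)$ has derivative $\Sigma(\bar x)h$ along this path. Its efficient influence function is thus $\bar\delta$. By the Cauchy–Schwarz inequality,

$$\|\nabla f_h(x)-\nabla f(x)-\vartheta(h)\|\le c(h)^{-1}L\sigma\|x-\bar x\|\,\|h\|.$$

Regard $Y_n:=-\nabla f(\hat x_n)$ as an estimator of $\vartheta$. By contiguity, $\hat x_n\to\bar x$ in probability under $P_{h/\sqrt n}$ as well. Under these laws,

$$\sqrt n\,\nabla f_{h/\sqrt n}(\hat x_n)=-\sqrt n\big(Y_n-\vartheta(h/\sqrt n)\big)+o_P(1).\tag{34}$$

The local asymptotic minimax theorem [23, Theorem 25.21] applies to any estimator of $\vartheta$ and any subconvex loss. It bounds the local minimax risk below by the expected loss of a centered Gaussian with the covariance of the efficient influence function. The loss $\min\{\|\cdot\|^2,M\}$ is subconvex, bounded and Lipschitz, so (34) gives (19).

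Algorithm 1 uses $n=N_m+m-1$ samples, of which only $m-1=o(n)$ are missing from the sum in (16). Thus $Y_n$ equals the mean of $\bar\delta$ over all $n$ samples, up to $o_P(n^{-1/2})$. By Le Cam's third lemma, the right-hand side of (34) converges in distribution to $\mathcal N(0,\Sigma(\bar x))$ for every $h$. This proves the last claim. ∎

### D.2 The proof of Proposition 4.1: The rate of averaged SGD

Condition on the averaging weights $\omega_t$, and write $\bar x_m=(\bar y,\bar z)$.

**The flat coordinate.** The sequence $y_{t+1}=y_t(1-\eta_ty_t^{2k-2})$ is positive and decreasing. For $0\le u\le\frac1{2k}$, Bernoulli's inequality gives $(1-u)^{-(2k-2)}\le1+2k^2u$. Hence

$$y_{t+1}^{-(2k-2)}\le y_t^{-(2k-2)}+2k^2\eta_t.$$

Since $y_m\le\bar y<1$, it follows that

$$\operatorname{dist}(0,\partial F(\bar x_m))\ge\bar y^{\,2k-1}\ge\Big(1+2k^2\sum_{t<m}\eta_t\Big)^{-\frac{2k-1}{2k-2}}.\tag{35}$$

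**The constrained coordinate.** Here $z_{t+1}=\max\{0,(1-\eta_t)z_t+\eta_t\xi_t\}$. Let $z_t'$ follow the same recursion without the maximum. It is a centered Gaussian variable whose variance satisfies

$$s_1^2=0,\qquad s_{t+1}^2=(1-\eta_t)^2s_t^2+\eta_t^2.$$

Induction gives $z_t\ge\max\{0,z_t'\}$ and $\mathbb Ez_t^2\le s_t^2$. Since $\eta_1\le\frac12$ and the steps are nonincreasing, it also gives $s_t^2\ge\eta_1\eta_t$ for $t\ge2$.

Put $\bar s:=\sum_t\omega_ts_t\ge\sqrt{\eta_1\eta_m}$. Then $\mathbb E\bar z\ge\bar s/\sqrt{2\pi}$ and $\mathbb E\bar z^2\le\bar s^2$. The residual is at least $\bar z$, so the Paley–Zygmund inequality yields

$$\mathbb P\Big(\operatorname{dist}(0,\partial F(\bar x_m))\ge\sqrt{\eta_1\eta_m/(8\pi)}\Big)\ge\frac1{8\pi}.\tag{36}$$

**Combining the two bounds.** Let $\alpha:=\frac{2k-1}{3k-2}$. If $\eta_m\ge m^{-\alpha}$ for infinitely many $m$, then (36) proves the claim. Otherwise $\sum_{t<m}\eta_t=O(m^{1-\alpha})$, and (35) proves it, because $(1-\alpha)\frac{2k-1}{2k-2}=\frac\alpha2$. ∎
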